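# Bayesian and Frequentist False Discovery Rate Control Agree Without an Oracle: A Bound for Every Data Set and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen (2018) showed that Bayesian and frequentist false discovery rate (FDR) procedures have asymptotically equivalent rejection paths when the tests are independent and an oracle supplies the two-groups model. We remove the oracle and quantify the agreement. We give an explicit prior whose Bayesian path, for every set of $m$ $p$-values and at every rank $k$, is within $3\sqrt{\log m/k}$ of the convexified frequentist path on the square-root scale. No sampling model is assumed. This yields a necessary and sufficient condition for the two approaches to be concordant. In smooth two-groups models, the two procedures differ in $O(m^{1/3}\log^{2/3}m)$ decisions, uniformly over an interval of control levels. No Bayesian procedure achieves a smaller order, and the oracle achieves only $m^{1/2}$. We also determine exactly when the oracle equivalence extends to the first few ranks.

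## 1 Introduction

The false discovery rate of Benjamini and Hochberg (1995) is the standard error measure in large-scale testing, and there are two main ways to control it. Frequentist procedures, including the Benjamini–Hochberg (B-H) procedure and the $q$-value method (Storey, 2002), estimate how many null $p$-values fall below a threshold. Bayesian procedures average posterior null probabilities, or local fdr's, over the rejected tests (Efron et al., 2001; Sun and Cai, 2007).

Several connections between the two are known. Storey (2003) interpreted the positive FDR as a posterior probability. Genovese and Wasserman (2004), Sun and Cai (2007) and Nie and Wu (2023) describe the large-sample behavior of the procedures in the two-groups model. Abraham, Castillo and Roquain (2022) find the frequentist FDR of an empirical Bayes procedure for sparse, strong signals. Lin and Tokdar (2026) construct rules that are valid in both senses when the model is known.

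Wen (2018) asked when the two approaches give the same answer on the same data. Theorem 1 of that paper states that their FDR estimates merge almost surely at each rank, provided that the model is known and the likelihood ratio is monotone in the $p$-value. Its Theorem 2 replaces the oracle by a fitted model that is assumed to be consistent. Neither result gives a rate or uniformity over ranks.

In this article we prove the agreement for an actual posterior distribution, by an inequality that holds for every data set (Theorem 1). Under independence we obtain finite-sample bounds along the whole path (Theorem 2) and the exact range of validity of the oracle statement (Proposition 1). We then find the best rate of agreement that any Bayesian procedure can have, and show that our prior attains it (Theorem 3).

Two further lines of work are close to ours. Strimmer (2008) and Soloff, Xiang and Fithian (2024) plug the Grenander estimator into the local fdr. Apart from truncation at one, running averages of these plug-in values equal the convexified path defined below. Their distance from the frequentist path is therefore governed by the theorem of Kiefer and Wolfowitz (1976), which is the origin of the exponent in Theorem 3. This observation concerns a maximum likelihood fit and gives no information about a posterior. For posteriors on decreasing densities, Ghosal, Roy and Tang (2008), Salomond (2014) and Wang and Ghosal (2023) prove consistency or contraction rates under i.i.d. sampling. We know of no earlier bound for a posterior FDR path that holds for all data or reaches the Kiefer–Wolfowitz rate.

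Section 2 gives the background, Section 3 the results, and Section 4 two examples. The proofs follow the discussion, in the appendices.

## 2 Background

### 2.1 Model and notation

We observe $p_1,\dots,p_m\in(0,1]$ with $m\ge8$. Their order statistics are $p_{(k)}$, and $p_{(0)}=0$. In the *two-groups model* the tests are independent and each is null with probability $\pi_0>0$. A null $p$-value is uniform and an alternative one has density $f_1$. Write
$$f=\pi_0+(1-\pi_0)f_1,\qquad F(p)=\int_0^pf,\qquad \beta(p)=p/F(p).$$
On this scale, Wen's monotone mapping assumption says that $f$ is nonincreasing. The oracle local fdr's are $u_i^*=\pi_0/f(p_i)$.

### 2.2 FDR estimation and control

A Bayesian procedure starts from a vector $u\in[0,1]^m$ of null probabilities. A frequentist procedure starts from a value $\pi\in(0,1]$ for the null proportion, with $\pi=1$ for B-H. Their *rejection paths* (Wen, 2018) are
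$$\mathrm{BFDR}_k(u)=\frac1k\sum_{i\le k}u_{(i)},\qquad \mathrm{FDR}_k(\pi)=\frac{\pi m\,p_{(k)}}{k},\qquad k=1,\dots,m.$$
At level $\alpha$, each procedure rejects up to the last rank at which its path is at most $\alpha$. We denote the numbers of rejections by $R_B(\alpha;u)$ and $R_F(\alpha;\pi)$.

### 2.3 Comparison of rejection paths

For $I\subset(0,1]$, define
$$\Delta_I(u,\pi)=\max_{k:\,p_{(k)}\in I}k\,\bigl|\mathrm{BFDR}_k(u)-\mathrm{FDR}_k(\pi)\bigr|,\qquad \Delta=\Delta_{(0,1]}.$$
This is the largest disagreement about the expected number of false discoveries.

The sequence $k\,\mathrm{BFDR}_k(u)$ is always convex, whereas $p_{(k)}$ need not be. Let $(\underline p_k)$ be the greatest convex minorant of $(p_{(k)})_{0\le k\le m}$. The *convexified path* and the *defect* of the data are
$$\underline{\mathrm{FDR}}_k(\pi)=\frac{\pi m\,\underline p_k}{k},\qquad \omega=\max_k\,(p_{(k)}-\underline p_k).$$

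## 3 Results

### 3.1 Agreement for every data set

Let $M=m-\lfloor\sqrt m\rfloor$. We place the following prior on the two-groups model.

1. Draw a set of knots $S\subset\{1,\dots,M\}$, including each element independently with odds $\rho=m^{-4}$.
2. Given $S$, draw weights $(w_s)_{s\in S\cup\{m\}}$ uniformly from the simplex.
3. Given the weights, the tests are independent. A test is null with probability $w_m$. With probability $w_s$, for $s\in S$, it is an alternative whose $p$-value is uniform on $(0,s/m]$.

Mixtures of uniforms are standard in this setting (Salomond, 2014; Stephens, 2017), and the penalty on $S$ is a complexity prior in the spirit of Castillo and van der Vaart (2012).

Let $\hat u_i$ be the exact posterior probability that test $i$ is null, and let $\hat\pi_0=m^{-1}\sum_i\hat u_i$. The value $\hat u_i$ is nondecreasing in $p_i$. We break ties by the $p$-values, so that the two procedures rank the tests identically.

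**THEOREM 1.** *For every $(p_1,\dots,p_m)\in(0,1]^m$ and every $k$,*
$$\underline{\mathrm{FDR}}_k(\hat\pi_0)-\frac1{m^2}\;\le\;\mathrm{BFDR}_k(\hat u)\;\le\;\left(\sqrt{\underline{\mathrm{FDR}}_k(\hat\pi_0)}+3\sqrt{\frac{\log m}{k}}\right)^2 .$$

**COROLLARY 1.** *For every data set and every pair $(u,\pi)$,*
$$\Delta(u,\pi)\ge\tfrac12\pi m\omega,\qquad\text{while}\qquad \Delta(\hat u,\hat\pi_0)\le\hat\pi_0m\omega+15\sqrt{m\log m}.$$
*Hence, along any sequence of data sets with $\liminf\hat\pi_0>0$, the following are equivalent:*

1. *some sequence $(u,\pi)$ with $\liminf\pi>0$ has $\Delta(u,\pi)=o(m)$;*
2. *$\omega\to0$;*
3. *$\Delta(\hat u,\hat\pi_0)=o(m)$.*

*Proof.* See Appendix A.

**Remark 1.** Corollary 1 gives a necessary and sufficient condition for concordance of the paths. Whenever any Bayesian procedure is concordant with the frequentist one, so is ours. Its first inequality is the convexity argument behind Marshall's (1970) lemma.

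**Remark 2.** Independence plays no role. Let $F_m$ be the empirical distribution function, and let $G$ be any distribution function on $[0,1]$ with a nonincreasing density bounded below by $\pi_0$. Then $G^{-1}$ is convex and $|p_{(k)}-G^{-1}(k/m)|\le\|F_m-G\|_\infty/\pi_0$. Thus $\omega\le2\|F_m-G\|_\infty/\pi_0$. In particular, $\Delta(\hat u,\hat\pi_0)=o(m)$ almost surely for every stationary ergodic sequence with marginal $G$.

### 3.2 Frequentist properties under independence

**THEOREM 2.** *Assume that*

1. *$p_1,\dots,p_m$ are independent;*
2. *the average $f$ of their densities is nonincreasing, and $f\ge\pi_0>0$.*

*Let $u^*_i=\pi_0/f(p_i)$. With probability at least $1-2m^{-2}$, simultaneously for all $k$,*
$$\Bigl|\sqrt{\mathrm{BFDR}_k(\hat u)}-\sqrt{\mathrm{FDR}_k(\hat\pi_0)}\Bigr|\le7\sqrt{\frac{\log m}{\pi_0k}},\qquad
\Bigl|\sqrt{\mathrm{BFDR}_k(u^*)}-\sqrt{\mathrm{FDR}_k(\pi_0)}\Bigr|\le3\sqrt{\frac{\log m}{k}}.$$
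*If $f$ does not depend on $m$, then $\hat\pi_0\to f(1-)$ almost surely.*

*Proof.* See Appendix B.

**Remark 3.** The bounds allow fixed null indicators, heterogeneous alternatives, and signals that become sparse or weak as $m$ grows. For fixed $\pi_0$ they give almost sure agreement, uniformly over $k\ge k_m$, whenever $k_m/\log m\to\infty$. In a fixed two-groups model with $f_1(1-)=0$ we have $\hat\pi_0\to\pi_0$, so our path also merges with the oracle path on this range.

The smallest ranks require one more condition, even for the oracle.

**PROPOSITION 1.** *In a fixed two-groups model with nonincreasing $f$, the following are equivalent:*

1. *$\beta(p)\log\log(1/p)\to0$ as $p\downarrow0$;*
2. *$\mathrm{BFDR}_1(u^*)-\mathrm{FDR}_1(\pi_0)\to0$ almost surely;*
3. *$\max_{k\le m}|\mathrm{BFDR}_k(u^*)-\mathrm{FDR}_k(\pi_0)|\to0$ almost surely.*

*When they hold, also $\max_{k\le m}|\mathrm{BFDR}_k(\hat u)-\mathrm{FDR}_k(\hat\pi_0)|\to0$ almost surely.*

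*Proof.* See Appendix C.

**Remark 4.** If Theorem 1 of Wen (2018) is read as including fixed ranks, it needs condition 1. In every model where that reading is true, the conclusion holds uniformly over all ranks, and it holds without the oracle.

### 3.3 The optimal rate of agreement

Fix $0<\eta_1<\eta_2<\eta<1$, and define
$$D(u,\pi)=\sup_{\pi\beta(\eta_1)\le\alpha\le\pi\beta(\eta_2)}\bigl|R_B(\alpha;u)-R_F(\alpha;\pi)\bigr|,\qquad r_m=m^{1/3}(\log m)^{2/3}.$$
These are the levels whose limiting $p$-value threshold lies in $[\eta_1,\eta_2]$. For $\hat u$ and $u^*$, the quantity $D$ is the largest number of tests on which the two procedures disagree. For a general $u$ it is a lower bound for that number.

**THEOREM 3.** *Consider a fixed two-groups model, and assume that*

1. *$f$ is nonincreasing;*
2. *on $(0,\eta]$, $f$ is continuously differentiable with $f'\le-\kappa<0$.*

*There are constants $c,C>0$ such that, almost surely for all large $m$,*
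$$c\,r_m\;\le\inf_{u\in[0,1]^m,\ \pi\in[\pi_0/2,1]}D(u,\pi)\;\le\;D(\hat u,\hat\pi_0)\;\le\;C\,r_m .$$
*For the oracle, $D(u^*,\pi_0)=O_P(\sqrt m)$ and*
$$\lim_{\epsilon\downarrow0}\ \liminf_{m\to\infty}\ \Pr\Bigl(\inf_{\pi\in[\pi_0/2,1]}D(u^*,\pi)\ge\epsilon\sqrt m\Bigr)=1 .$$
*All these statements also hold with $\Delta_{(0,\eta_2]}$ in place of $D$.*

*Proof.* See Appendix D.

**Remark 5.** The infimum is taken after the data are seen, so it covers every prior and every empirical Bayes method. At ranks proportional to $m$ in this range, our path differs from the frequentist path by $O((\log m/m)^{2/3})$, against order $m^{-1/2}$ for the oracle. The gain arises because the posterior follows the random fluctuations of the frequentist path. The first lower bound is analogous to the one of Durot and Tocquet (2003) for concave majorants in regression.

### 3.4 Non-exchangeable data

Suppose that the tests fall into $K$ groups of sizes $m_g\ge8$, each satisfying the assumptions of Theorem 2 with the same bound $\pi_0$. Give each group an independent copy of the prior and pool the posterior probabilities. The first $k$ rejections then consist of the $k_g$ smallest $p$-values of each group $g$, where $\sum_gk_g=k$. Theorem 2 and the triangle inequality in $\mathbb R^K$ give
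$$\left|\sqrt{\mathrm{BFDR}_k(\hat u)}-\Bigl(\frac1k\sum_g\hat\pi_{0,g}\,m_g\,p_{g,(k_g)}\Bigr)^{1/2}\right|\le7\sqrt{\frac{K\log m}{\pi_0k}}$$
for all $k$, with probability at least $1-2\sum_gm_g^{-2}$. This is a finite-sample, oracle-free counterpart of Proposition 1 of Wen (2018).

## 4 Illustrations

### 4.1 Normal scale mixture

Wen's main example takes $z\sim N(0,1)$ under the null and $z\sim N(0,1+\sigma^2)$ under the alternative, with $\pi_0<1$. Put $z=\Phi^{-1}(1-p/2)$ and $a=\sigma^2/(1+\sigma^2)$. For two-sided $p$-values,
$$f_1(p)=\frac{e^{az^2/2}}{\sqrt{1+\sigma^2}},\qquad f_1'(p)=-\frac{az\,f_1(p)}{2\Phi'(z)}.$$
The derivative is bounded away from zero on $(0,\eta]$ for every $\eta<1$, so Theorem 3 applies. Also $\beta(p)\le1/f(p)$ decays polynomially, so the paths merge uniformly over all ranks by Proposition 1.

### 4.2 Bounded Bayes factors

Let $f_1(p)=2(1-p)$ and $\pi_0<1$. Then $\mathrm{BFDR}_1(u^*)\to\pi_0/(2-\pi_0)$, while $\mathrm{FDR}_1(\pi_0)$ converges in law to an exponential variable with that mean. The oracle equivalence thus fails at the first rank, although Theorems 2 and 3 both apply. Bounded densities also cause the criticality phenomenon of Chi (2007).

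## 5 Conclusion and discussion

The agreement between Bayesian and frequentist FDR control does not require a known model. The only first-order obstruction is nonconvexity of the ordered $p$-values, and one explicit prior achieves agreement whenever that obstruction is absent. In smooth models the same prior attains the best possible order.

These results compare two estimates of the FDR. They do not make either estimate valid when the null distribution is wrong or the dependence is strong. The prior depends on $m$ and penalizes knots heavily, and we have not optimized the constants or studied computation. We do not know whether a fixed Dirichlet process mixture satisfies an analogue of Theorem 1.

## Appendix A. Proof of Theorem 1 and Corollary 1

Throughout the appendices, $L=\log m\ge2$, $x_k=mp_{(k)}$ and $\underline x_k=m\underline p_k$. Let $B_k(u)=\sum_{i\le k}u_{(i)}$, with $B_0(u)=0$, and write $B_k=B_k(\hat u)$. For an interval $J=(a,b]$, let $N(J)=N(a,b]$ be the number of $x_i$ in $J$. Put $N(t)=N(0,t]$ and $n_j=N(j-1,j]$.

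In this appendix the data are fixed. The symbols $\mathsf P$ and $\mathsf E$ refer to the posterior, and $\mathbf 1_S$ indicates that the knot set equals $S$. Our arguments compare neighboring knot sets, using birth and death moves of the kind introduced for computation by Green (1995).

### A.1 The posterior

Given $S$, draw $T\sim\mathrm{Gamma}(m+|S|+1,1)$ independently of $w$. Define
$$d_s=Tw_s/s\quad(s\in S\cup\{m\}),\qquad\theta_j=\sum_{s\ge j}d_s\quad(j=1,\dots,m).$$
Then $\sum_j\theta_j=T$. On $((j-1)/m,j/m]$, the mixture density is $m\theta_j/T$ and the local fdr is $\theta_m/\theta_j$, which is nondecreasing in $j$. Hence
$$B_k=\mathsf EW_k,\qquad W_k=\sum_{i\le k}\frac{\theta_m}{\theta_{\lceil x_i\rceil}}.$$
For an integer $t$, write $W(t)=W_{N(t)}=\theta_m\sum_{j\le t}n_j/\theta_j$.

The uniform law on the simplex has density $|S|!$, and the map $(T,w)\mapsto Tw$ has Jacobian $T^{|S|}$. The posterior density of $(S,d)$, with $d$ in the positive orthant, is therefore proportional to $c(S)\Lambda(\theta)$, where
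$$\Lambda(\theta)=\prod_{j=1}^m\theta_j^{n_j}e^{-\theta_j},\qquad c(S)=\frac{\rho^{|S|}\,|S|!}{(m+|S|)!}\prod_{s\in S}s .$$
For $t\le M$ with $t\notin S$,
$$q(S,t):=\frac{c(S\cup\{t\})}{c(S)}=\frac{\rho t\,(|S|+1)}{m+|S|+1}\in\Bigl[\frac{\rho t}{m+1},\frac{\rho t}2\Bigr].\tag{1}$$

The intervals $(a,b]$ between consecutive points of $S\cup\{0,m\}$ are called *blocks*. The vector $\theta$ is constant on each block, and we call this constant its *height*. The linear map from $d$ to the heights preserves volume.

### A.2 A representation and the lower bound

If $x_k$ lies in the block $(a,b]$ of $S$, define
$$\tau=\frac{k-N(a)}{N(a,b]}\in(0,1],\qquad y_S(k)=(1-\tau)a+\tau b .$$
Let $\nu(S)=\mathsf E[\mathbf 1_SW(m)]/m$. Then $0\le\nu(S)\le\mathsf P(S)$ and $\sum_S\nu(S)=\hat\pi_0$.

**LEMMA 1.** *We have $\mathsf E\theta_m=\hat\pi_0+1/m$, and*
$$-m^{-2}\le B_k-\sum_S\nu(S)\,y_S(k)\le1\quad\text{for all }k,\tag{2}$$
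$$\hat\pi_0\ge\min_{a\in\{0,\dots,M\}}\frac{N(a,m]}{m-a}-m^{-2}.\tag{3}$$

*Proof.* For $s\in S\cup\{m\}$,
$$\theta_m\,\partial\Lambda/\partial d_s=(W(s)-s\theta_m)\Lambda .$$
For $s=m$ we have $\theta_m=d_m$, and integration by parts gives $\mathsf E[\mathbf 1_S(W(m)-m\theta_m)]=-\mathsf P(S)$. Thus $\mathsf E[\mathbf 1_S\theta_m]=\nu(S)+\mathsf P(S)/m$. Summing over $S$ proves the first claim.

For $s\in S$, integration over $d_s$ leaves only the boundary term at $d_s=0$. As in the Savage–Dickey formula (Dickey, 1971), this term is an integral over the smaller model:
$$\mathsf E[\mathbf 1_S(W(s)-s\theta_m)]=-e(S,s),\qquad e(S,s)=q(S\setminus\{s\},s)\,\mathsf E[\mathbf 1_{S\setminus\{s\}}\theta_m]\ge0 .$$
By (1) and $\mathsf E\theta_m\le2$,
$$\sum_S\sum_{s\in S}e(S,s)\le\sum_{s\le M}\rho s\le m^{-2}.\tag{4}$$
Set $e(S,0)=e(S,m)=0$. For every $s\in S\cup\{0,m\}$ we have shown that
$$\mathsf E[\mathbf 1_SW(s)]=s\,\nu(S)+\frac sm\mathbf 1\{s<m\}\,\mathsf P(S)-e(S,s).\tag{5}$$

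The local fdr is constant on a block, so $W_k=(1-\tau)W(a)+\tau W(b)$. Here $a$, $b$ and $\tau$ depend only on $S$ and the data. Applying (5), summing over $S$ and using (4) gives (2).

On the last block $(a,m]$ the local fdr equals one, so $W(m)-W(a)=N(a,m]$. By (5),
$$N(a,m]\,\mathsf P(S)\le(m-a)\nu(S)+e(S,a).$$
Dividing by $m-a$ and summing over $S$ gives (3). ∎

Since $x_{N(a)}\le a$ and $x_{N(b)}\le b$, convexity gives
$$\underline x_k\le(1-\tau)x_{N(a)}+\tau x_{N(b)}\le y_S(k).$$
By (2), $B_k\ge\hat\pi_0\underline x_k-m^{-2}$. This implies the lower bound of Theorem 1.

### A.3 The upper bound

Fix an integer $1\le t\le M$ and $\epsilon>0$, and put
$$Z=W(t)\log(1+\epsilon)-\epsilon t\theta_m.$$
Let $\theta^h$ be obtained by adding $h$ to $\theta_1,\dots,\theta_t$. Because $\log(1+\epsilon v)\ge v\log(1+\epsilon)$ for $v\in[0,1]$,
$$\Lambda(\theta^{\epsilon\theta_m+h})/\Lambda(\theta)\ge e^{Z-th}\qquad(h\ge0).\tag{6}$$

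If $t\in S$, the map $d_t\mapsto d_t+\epsilon d_m$ is a volume-preserving injection of the orthant into itself. So (6) with $h=0$ gives $\mathsf E[\mathbf 1_Se^Z]\le\mathsf P(S)$.

If $t\notin S$, then (1) and (6) give
$$\mathsf P(S\cup\{t\})=q(S,t)\,\mathsf E\Bigl[\mathbf 1_S\int_0^\infty\frac{\Lambda(\theta^h)}{\Lambda(\theta)}\,dh\Bigr]\ge\frac{\rho}{m+1}\,\mathsf E[\mathbf 1_Se^Z].$$

Summing over $S$, we obtain $\mathsf Ee^Z\le1+(m+1)m^4\le m^6$. Put $B=B_{N(t)}$ and $\mu=t\,\mathsf E\theta_m\le\hat\pi_0t+1$. Jensen's inequality yields $B\log(1+\epsilon)-\epsilon\mu\le6L$. If $B>\mu$, the choice $1+\epsilon=B/\mu$ gives
$$6L\ge B\log(B/\mu)-B+\mu\ge2(\sqrt B-\sqrt\mu)^2 .$$
The last step uses $2v^2\log v-v^2+1\ge2(v-1)^2$ for $v\ge1$, which follows by differentiation. In all cases, $\sqrt B\le\sqrt\mu+\sqrt{3L}$.

If $x_k\le M$, take $t=\lceil x_k\rceil$. Then $\sqrt{B_k}\le\sqrt{\hat\pi_0x_k}+\sqrt2+\sqrt{3L}$. If $x_k>M$, then $\sqrt{B_k}\le\sqrt{\hat\pi_0m}\le\sqrt{\hat\pi_0x_k}+1$. Hence
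$$B_k\le\Psi(x_k)\quad(0\le k\le m),\qquad\Psi(x)=\bigl(\sqrt{\hat\pi_0x}+3\sqrt L\bigr)^2.\tag{7}$$
Each point $(k,\underline x_k)$ is a convex combination of two points $(i,x_i)$ and $(j,x_j)$. As $B_k$ is convex in $k$ and $\Psi$ is concave, (7) implies $B_k\le\Psi(\underline x_k)$. This proves Theorem 1. ∎

### A.4 Proof of Corollary 1

Write $\Delta=\Delta(u,\pi)$. The sequence $(B_k(u)-\Delta)/\pi$ is convex and lies between $x_k-2\Delta/\pi$ and $x_k$. Therefore $\underline x_k\ge x_k-2\Delta/\pi$, which is the first inequality. By A.2 and (7),
$$-\hat\pi_0m\omega-m^{-2}\le B_k-\hat\pi_0x_k\le6\sqrt{mL}+9L\le15\sqrt{mL}.\tag{8}$$
This gives the second inequality, and the equivalences follow from the two. ∎

## Appendix B. Proof of Theorem 2

Let $X$ be a sum of independent $[0,1]$-valued variables with mean $\mu$. Chernoff's bound for either tail at $y$ has exponent $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. Thus
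$$\Pr\bigl(|\sqrt X-\sqrt\mu|>z\bigr)\le2e^{-z^2}.\tag{9}$$

Let $H(J)=\int_Jf(x/m)\,dx$, the mean of $N(J)$. Note that $H(J)\ge\pi_0|J|$. Divide $(0,m]$ into $m$ intervals of $H$-mass one, and apply (9) with $z=2\sqrt L$ to the $m(m+1)/2$ unions of consecutive pieces. Every interval lies between two such unions, the smaller possibly empty, whose masses differ from its own by at most 2. It follows that
$$\bigl|\sqrt{N(J)}-\sqrt{H(J)}\bigr|\le3\sqrt L\qquad\text{for all }J=(a,b]\subset(0,m].\tag{10}$$

The sum $B^*(t)=\sum_iu_i^*\mathbf 1\{mp_i\le t\}$ has mean $\pi_0t$. Applying (9) at $t=1,\dots,m$ and using monotonicity gives $|\sqrt{B^*(t)}-\sqrt{\pi_0t}|\le3\sqrt L$ for all $t\in(0,m]$.

The total failure probability is at most $m(m+1)m^{-4}+2m^{-3}\le2m^{-2}$. There are almost surely no ties, so $B_k(u^*)=B^*(x_k)$ and the oracle bound follows.

Next we bound $x_k-\underline x_k$ under (10). If it is positive, there are $i<k<j$ such that, with $J=(x_i,x_j]$ and $J'=(x_i,x_k]$,
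$$x_k=x_i+|J'|,\qquad\underline x_k=x_i+|J|\,N(J')/N(J).$$
Since $f$ is nonincreasing, $|J|/H(J)\ge|J'|/H(J')$. Put $\zeta=3\sqrt{L/H(J')}$. By (10), both $\sqrt{H(J)/N(J)}$ and $\sqrt{N(J')/H(J')}$ are at least $(1-\zeta)_+$. Hence
$$\sqrt{|J|\,N(J')/N(J)}\ge\sqrt{|J'|}\,(1-2\zeta)\ge\sqrt{|J'|}-6\sqrt{L/\pi_0}.$$
Adding $x_i$ under both square roots only reduces their difference, so $\sqrt{x_k}-\sqrt{\underline x_k}\le6\sqrt{L/\pi_0}$. Together with A.2 and (7), this gives
$$-6\sqrt{L/\pi_0}-1/m\le\sqrt{B_k}-\sqrt{\hat\pi_0x_k}\le3\sqrt L,$$
which proves the bound for $\hat u$.

Now let $f$ be fixed. By the Borel–Cantelli lemma, (10) holds almost surely for all large $m$. In (3) we have $m-a\ge\lfloor\sqrt m\rfloor$ and $H(a,m]\ge f(1-)(m-a)$. So $\liminf\hat\pi_0\ge f(1-)$. For $p\in(0,1)$, (8) gives
$$m\hat\pi_0=B_m\le B_{N(mp)}+N(mp,m]\le\hat\pi_0mp+15\sqrt{mL}+N(mp,m].$$
Thus $\limsup\hat\pi_0\le(1-F(p))/(1-p)$. Letting $p\uparrow1$ completes the proof. ∎

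## Appendix C. Proof of Proposition 1

Clearly 3 implies 2.

**2 implies 1.** We have $\mathrm{BFDR}_1(u^*)\to\pi_0/f(0+)$ almost surely. If $f(0+)<\infty$, then $x_1$ has a nondegenerate exponential limit law, which contradicts 2. So $f(0+)=\infty$ and $x_1\to0$ almost surely.

We use the following result of Robbins and Siegmund (1972). Let $U_i$ be i.i.d. uniform, let $c_m>0$ be nondecreasing, and let $c_m/m$ be nonincreasing. If $\sum_m(c_m/m)e^{-c_m}=\infty$, then almost surely $m\min_{i\le m}U_i\ge c_m$ infinitely often.

Take $U_i=F(p_i)$ and $c_m=mF(\epsilon/m)$ with $\epsilon\in(0,1)$. This sequence is nondecreasing because $F$ is concave. Since $x_1\ge\epsilon$ only finitely often, the series converges, and hence so does $\sum_me^{-c_m}/m$. Therefore
$$e^{-c_m}\log m\le\sum_{n\le m}e^{-c_n}/n=O(1),$$
that is, $\epsilon/\beta(\epsilon/m)=c_m\ge\log\log m-O(1)$. As $\beta$ is nondecreasing, $\limsup_{p\downarrow0}\beta(p)\log\log(1/p)\le\epsilon$. Since $\epsilon$ is arbitrary, 1 follows.

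**1 implies 3 and the last claim.** By (9), the $k$th smallest of $U_1,\dots,U_{2^j}$ exceeds $9(k+\log j)2^{-j}$ with probability at most $2e^{-4k}j^{-4}$. This is summable over $j$ and $k$. Order statistics decrease when observations are added. So almost surely, for all large $m$ and all $k\le\sqrt m$,
$$mF(p_{(k)})\le20(k+\log L).$$
In particular $p_{(k)}\le F(p_{(k)})\le m^{-1/3}$ for these $k$, and
$$\max_{k\le\sqrt m}\frac{x_k}k=\max_{k\le\sqrt m}\frac{mF(p_{(k)})}{k}\,\beta(p_{(k)})\le20(1+\log L)\,\beta(m^{-1/3})\to0 .$$

Theorem 2 gives uniform agreement over $k\ge\lfloor\sqrt m\rfloor$, for both $u^*$ and $\hat u$. Both Bayesian paths therefore tend to zero at $k=\lfloor\sqrt m\rfloor$. They are nondecreasing, so they tend to zero uniformly over smaller $k$, as the frequentist paths do. ∎

## Appendix D. Proof of Theorem 3

### D.1 The blocks chosen by the posterior

Call $S$ *regular* if each of its blocks $J=(a,b]$ satisfies
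$$N(a,t]\le N(J)\frac{t-a}{b-a}+11\sqrt{N(J)L}\qquad\text{for all integers }t\in J\text{ with }t\le M.\tag{11}$$

**LEMMA 2.** *There is an absolute constant $C$ such that $\mathsf P(S\text{ is not regular})\le C/m$ for every data set.*

*Proof.* Let $g_J(z)=N(J)\log z-|J|z$. A block $J$ of height $z$ contributes the factor $e^{g_J(z)}$ to $\Lambda$.

*Step 1: deleting a knot.* Let $\mathcal G$ be the event that $g_J(z)-g_J(z')\ge L$ whenever a block $J$ has height $z$ and an adjacent block has height $z'$.

Fix $t\le M$ and one side of $t$. Consider configurations with $T\le6m$ and $t\in S$ in which this inequality fails for the block $J$ on that side of $t$, with $z'$ the height on the other side. Replacing $z$ by $z'$ gives a valid configuration with knot set $S\setminus\{t\}$. By (1), the original density is at most $(\rho t/2)e^L$ times the new density. The deleted coordinate satisfies $z\le\theta_t\le T/t\le6m/t$.

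Integrate first over $z$, then over the other heights, and sum over $S$. These configurations have total probability at most $(\rho tm/2)(6m/t)=3m^{-2}$. Also $\mathsf P(T>6m)\le e^{-3m}\,\mathsf Ee^{T/2}\le e^{-3m}4^m\le e^{-m}$. Hence $\mathsf P(\mathcal G^c)\le6/m+e^{-m}$.

*Step 2: room between adjacent heights.* Fix integers $a<t<b$, with $t\le M$, that violate (11). Put
$$J=(a,b],\qquad n=N(J),\qquad l=b-a,\qquad \bar z=n/l,\qquad \epsilon=\sqrt{L/n}.$$
The violation forces $n>121L$.

Suppose that $J$ is a block and $\mathcal G$ holds. Let $U$ be the height to its left ($\infty$ if $a=0$) and $V$ the height to its right ($0$ if $b=m$). The function $g_J$ is concave with maximum at $\bar z$, so $\mathcal G$ implies $V<\bar z<U$. If $U=(1+\delta)\bar z$ is finite, then
$$L\le g_J(\bar z)-g_J(U)=n\{\delta-\log(1+\delta)\}\le n\delta^2/2,$$
so $\delta\ge\sqrt2\,\epsilon\ge\epsilon+1/n$. Thus
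$$V<\bar z,\qquad U\ge(1+\epsilon)\bar z+1/l.\tag{12}$$

*Step 3: inserting a knot.* Fix a set $S$ having $J$ as a block, and fix the heights outside $J$ so that (12) holds. The integral of $e^{g_J}$ over the height of $J$ is at most
$$n!/l^{n+1}\le e\sqrt n\,e^{g_J(\bar z)}/l .$$

For $S\cup\{t\}$, keep the same outside heights. Let the height of $(a,t]$ range over $(1+\epsilon)\bar z+(0,1/l)$, and that of $(t,b]$ over $\bar z+(0,1/l)$. These choices are valid by (12) and $\epsilon\bar z\ge1/l$. The logarithm of the factor that the two new blocks contribute is at least
$$g_J(\bar z)-1+N(a,t]\log(1+\epsilon)-\epsilon n\frac{t-a}l\;\ge\;g_J(\bar z)-1+11L-\frac L2 .$$
Here we used $\log(1+\epsilon)\ge\epsilon-\epsilon^2/2$ and the violation of (11). The integral over the two new heights is therefore at least $l^{-2}e^{g_J(\bar z)-1}m^{10.5}$.

Now integrate over the outside heights and sum over $S$. By (1), the probability that $J$ is a block and (12) holds is at most
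$$\frac{m+1}{\rho}\,e^2\sqrt n\,l\,m^{-10.5}\,\mathsf P(t\in S)\le Cm^{-4}.$$
There are at most $m^3$ triples $(a,t,b)$. Combining this with Steps 1 and 2 proves the lemma. ∎

For the rest of the proof, fix $\eta_3\in(\eta_2,\eta)$ and a compact interval $I\subset(\eta_1,\eta_2)$ of positive length. Constants may depend on the model and on these choices. We take $m$ large and work on the event that there are no ties and (10) holds. On this event,
$$0\le t-x_{N(t)}\le9L/\pi_0\qquad\text{for all }t\in(0,m],\tag{13}$$
because $(x_{N(t)},t]$ contains no observations.

### D.2 Upper bound for the paths

Let $S$ be regular, let $p_{(k)}\le\eta_3$, and let $J=(a,b]$ be the block containing $x_k$. We show that $|y_S(k)-x_k|\le Cr_m$.

Put $l=b-a$, $n=N(J)$ and $h=H(J)$. The claim is trivial if $l\le r_m$. Otherwise $h\ge\pi_0r_m$, and (10) gives $h/2\le n\le2h$. For $t\in[a,b]$, define
$$Q(t)=N(a,t]-n\frac{t-a}l,\qquad\bar Q(t)=H(a,t]-h\frac{t-a}l .$$
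By (10), $|Q-\bar Q|\le C\sqrt{hL}$. The function $\bar Q$ is concave and vanishes at $a$ and $b$, so it is nonnegative. Using (11) at $\lceil x_k\rceil$, we obtain
$$-C\sqrt{hL}\le Q(x_k)\le Q(\lceil x_k\rceil)+n/l\le11\sqrt{nL}+n/l .$$
Since $y_S(k)-x_k=(l/n)Q(x_k)$, it follows that
$$|y_S(k)-x_k|\le1+C\xi,\qquad\xi=l\sqrt{L/h}.$$

We bound $\xi$ in two ways. First, $h\ge\pi_0l$ gives $\xi^2\le lL/\pi_0$.

Second, let $l_0=\min(b,\eta m)-a$, so that $l_0\ge(\eta-\eta_3)l$. On $(a,a+l_0)$ we have $\bar Q''\le-\kappa/m$. At an integer $t$ in the middle third of this interval, $\bar Q(t)\ge\kappa l_0^2/(9m)$. By (11), $\bar Q(t)\le C\sqrt{hL}$. Hence $l^2\le Cm\sqrt{hL}$, and $\xi=lL/\sqrt{hL}\le CmL/l$.

Multiplying the two bounds gives $\xi^3\le CmL^2$, which proves the claim.

For any other $S$ we have $|y_S(k)-x_k|\le m$. By (2), Lemma 2 and $\nu(S)\le\mathsf P(S)$,
$$\Delta_{(0,\eta_3]}(\hat u,\hat\pi_0)\le Cr_m.\tag{14}$$

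### D.3 Lower bounds for the paths

Let $\lambda=\epsilon m^{2/3}L^{1/3}$, where $\epsilon\in(0,1)$ is chosen below. The middle half of $mI$ contains at least $cm/\lambda$ disjoint intervals $(v-\lambda,v+\lambda]$. By (10), their counts lie in $[\pi_0\lambda,C\lambda]$.

Condition on any values of the counts in this range. The counts of the right halves are then independent binomials. Their success probabilities lie in $[1/2-C\lambda/m,\,1/2]$, because $f$ is Lipschitz on $I$. By the Berry–Esseen theorem, each exceeds its mean by $\sqrt{L/2}$ standard deviations with probability at least
$$1-\Phi(\sqrt{L/2})-C\lambda^{-1/2}\ge c\,m^{-1/4}L^{-1/2}.$$
The probability that none does so is at most $\exp(-cm^{1/12}L^{-5/6})$, which is summable. So almost surely, for all large $m$, one of these intervals, with count $n$, satisfies
$$N(v,v+\lambda]-n/2\ge c\sqrt{\lambda L}-C\lambda^2/m=(c\sqrt\epsilon-C\epsilon^2)\,r_m .$$
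These constants do not depend on $\epsilon$. Fix $\epsilon$ so that the last coefficient is positive.

Let $i=N(v-\lambda)$, $k=N(v)$, $j=N(v+\lambda)$ and $\tau=(k-i)/(j-i)$. Then $1/2-\tau\ge cr_m/\lambda$, and (13) gives
$$x_k-(1-\tau)x_i-\tau x_j\ge2\lambda(1/2-\tau)-CL\ge cr_m .$$
The same combination of $B_k(u)$, $B_i(u)$ and $B_j(u)$ is nonpositive, by convexity. Therefore
$$\Delta_I(u,\pi)\ge cr_m\qquad\text{for all }u\in[0,1]^m\text{ and }\pi\in[\pi_0/2,1].\tag{15}$$

For the oracle, take $s<s'$ in the interior of $I$ and put $Y=B^*(ms)/s-B^*(ms')/s'$. This is a sum of $m$ i.i.d. bounded, centered, nondegenerate variables. By (13), $|Y|\le C(\Delta_I(u^*,\pi)+L)$ for every $\pi$. The central limit theorem then proves the oracle lower bound for $\Delta_I$.

The functions $p\mapsto\mathbf 1\{p\le s\}\,\pi_0/f(p)$ form a bounded VC-subgraph class, which is Donsker. Hence $\Delta(u^*,\pi_0)=O_P(\sqrt m)$. As $I\subset(0,\eta_2]\subset(0,\eta_3]$, and $\hat\pi_0\in[\pi_0/2,1]$ eventually by Theorem 2, all the statements about $\Delta_{(0,\eta_2]}$ are proved.

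### D.4 From paths to decisions

It remains to show that, almost surely for all large $m$, uniformly in $u\in[0,1]^m$ and $\pi\in[\pi_0/2,1]$,
$$D\le C(1+\Delta_{(0,\eta_3]}),\qquad\Delta_I\le C(D+L).\tag{16}$$

The function $\beta$ is continuous and strictly increasing. By the Glivenko–Cantelli theorem,
$$x_k/k-\beta(p_{(k)})\to0\quad\text{uniformly over }p_{(k)}\ge\eta_1/4.\tag{17}$$
For a level $\alpha\in[\pi\beta(\eta_1),\pi\beta(\eta_2)]$, put
$$\varphi(k)=B_k(u)-\alpha k,\qquad\psi(k)=\pi x_k-\alpha k.$$
Then $R_B$ and $R_F$ are the last indices at which $\varphi$ and $\psi$ are nonpositive. The function $\varphi$ is convex and 1-Lipschitz.

*First inequality.* Write $\Delta'=\Delta_{(0,\eta_3]}$, $k_0=N(m\eta_1/2)$ and $k_3=N(m\eta_3)$. By (17), there is $c>0$ such that $\psi(k_0)\le-2cm$ and $\psi(k)\ge2cm$ for all $k\ge k_3$. Since $D\le m$, we may assume that $\Delta'\le cm$. Then $\varphi(k_0)\le-cm$ and $\varphi(k_3)>0$, so $R_B$ and $R_F$ both lie in $[k_0,k_3)$. By convexity,
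$$\varphi(k)\le-c(R_B-k)\ \text{ for }k_0\le k\le R_B,\qquad\varphi(k)\ge c(k-R_B-1)\ \text{ for }k>R_B .$$
If $R_F>R_B$, use $\varphi(R_F)\le\Delta'$. If $R_F<R_B$, use $\varphi(R_F+1)\ge-\Delta'$. In both cases $|R_B-R_F|\le1+\Delta'/c$.

*Second inequality.* Let $p_{(k)}\in I$, and let $k'$ be the largest minimizer of $x_j/j$ over $j\ge k$. By (17), $p_{(k')}\le\eta_2$, and $\alpha=\pi x_{k'}/k'$ lies in the permitted range. At this level $R_F=k'$.

If $R_B=m$, then $D\ge cm$ and the inequality is trivial. Otherwise $\varphi(R_B)\le0<\varphi(R_B+1)$, so $|\varphi(R_B)|\le1$ and
$$|B_{k'}(u)-\pi x_{k'}|=|\varphi(k')|\le D+1.$$
Let $J=(x_k,x_{k'}]$. On $I$ we have $F(p)/p\ge(1+2c)f(p)$ for some $c>0$. By the choice of $k'$ and (17),
$$N(J)=k'-k\ge\frac k{x_k}|J|\ge(1+c)f(p_{(k)})|J|\ge(1+c)H(J).$$
Now (10) forces $k'-k\le CL$ and $|J|\le CL$. Hence $|B_k(u)-\pi x_k|\le D+CL$.

This proves (16). Combining it with (14), (15) and the oracle bounds of D.3 completes the proof of Theorem 3. ∎
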